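# The flip-the-state operator reaches every state of a restricted Boltzmann machine in linearly many sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract** Gibbs sampling can move between any two states of a restricted Boltzmann machine (RBM) in one sweep. The flip-the-state operator in general cannot, because some of its updates are deterministic. Its irreducibility was established by following coordinate ascent, which may take exponentially long. We ask how many sweeps are really needed before every transition has positive probability. For an RBM with $m$ visible and $n\le m$ hidden units, $3n+3$ sweeps suffice for all weights and biases. For RBMs that are invariant under flipping all units, the worst case is exactly $\min\{m+n,2n+1\}$. If the nonzero inputs to the units differ in magnitude by at most a factor $\rho$, with $6\le\rho\le n/2$, the worst case is of order $\rho\log(n/\rho)$. Up to a factor of three, the upper bounds hold for every fixed update order on every bipartite Boltzmann machine.

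**Keywords** Restricted Boltzmann machine · Markov chain Monte Carlo · Metropolis algorithm · Irreducibility · Primitivity exponent

## 1 Introduction

Restricted Boltzmann machines (RBMs, Smolensky 1986; Hinton 2002) are usually trained with samples from Markov chains that update the hidden and the visible layer in turn. Brügge et al. (2013) proposed replacing the Gibbs updates in these chains by the *flip-the-state* operator, under which a unit always leaves its less probable value. Many transitions then have probability zero, and it is no longer obvious that the chain can visit all states. The main theorem of Brügge et al. (2013) shows that it can. Its proof connects two states by climbing from the first to a local maximum of the probability, jumping to another local maximum, and descending to the second.

Learning algorithms run the chain for a limited number of sweeps, so one would like to know how long the excluded transitions remain excluded. The climbing argument gives no useful answer in general, because the climb can be exponentially long in the number of units (see Sect. 3.2).

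We show that the answer is at most linear in the size of the smaller layer, whatever the parameters are. The idea is that units which are not forced to flip may take any values. If these values are chosen by maximizing over a whole face of the hypercube, no new hidden unit becomes forced. Comparing the face with the opposite one then shows that some forced unit is released. Progress is thus measured by a count of units rather than by the energy.

Section 2 fixes the notation. Section 3 states the question precisely and proves the upper bounds. In Sect. 4 we construct RBMs that attain them, exactly in the symmetric case and up to constant factors otherwise. Other update orders and the relation to mixing are discussed in Sect. 5, and Sect. 6 concludes.

## 2 Background

We consider an RBM with $m\ge1$ visible and $n\ge1$ hidden units taking values in $\{-1,1\}$. Its distribution is $p(\mathbf v,\mathbf h)\propto e^{-\mathcal E(\mathbf v,\mathbf h)}$, where

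$$\mathcal E(\mathbf v,\mathbf h)=-\mathbf h^{\mathsf T}\mathbf W\mathbf v-\mathbf b^{\mathsf T}\mathbf v-\mathbf c^{\mathsf T}\mathbf h .$$

Coding the units by $\{0,1\}$ gives the same family of distributions and the same samplers. We call the RBM *symmetric* if $\mathbf b=\mathbf 0$ and $\mathbf c=\mathbf 0$, that is, if $p$ is invariant under flipping all units.

The *input* to hidden unit $i$ is $I_i(\mathbf v)=(\mathbf W\mathbf v+\mathbf c)_i$, and the input to visible unit $j$ is $(\mathbf W^{\mathsf T}\mathbf h+\mathbf b)_j$. The flip-the-state rule flips a unit with value $x$ and input $I$ with probability

$$\begin{cases}1,&\text{if } xI<0,\\ 1/2,&\text{if } xI=0,\\ e^{-2xI},&\text{if } xI>0.\end{cases}\tag{1}$$

A *sweep* consists of two half-steps. The first applies (1) independently to all hidden units, and the second to all visible units. We denote the transition matrix of a sweep by $\mathbf T$.

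## 3 The exponent of the flip-the-state operator

The following standard notion turns irreducibility and aperiodicity into a number.

**Definition 1** The *exponent* $\kappa$ of an RBM is the smallest $k$ such that all entries of $\mathbf T^k$ are positive.

Since $\mathbf T$ is stochastic, all higher powers are then positive as well. The corresponding number for Gibbs sampling is one.

### 3.1 Forced units & dynamic range

A unit is *forced* in a state if $xI<0$. By (1), a forced unit must flip when it is updated, and any other unit takes both values with positive probability. A state without forced units is called a *mode*. Multiplying all parameters by a positive constant does not change which units are forced, so $\kappa$ does not depend on the temperature.

Let $\Delta$ and $\delta$ be the largest and the smallest nonzero absolute input, over all units and states. The *dynamic range* of the RBM is $\Delta/\delta$. It is taken to be one if all inputs vanish.

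A *word* is a finite sequence of vectors that alternate between the two layers. A word $\mathbf a,\mathbf z,\mathbf a'$ of length three is *admissible* if a half-step can change $\mathbf a$ into $\mathbf a'$ while the other layer equals $\mathbf z$. This holds exactly if, given $\mathbf z$, no unit is forced both in $\mathbf a$ and in $\mathbf a'$. In particular, it holds if one of $\mathbf a,\mathbf a'$ has no forced unit, and it holds if $\mathbf a'=-\mathbf a$.

A general word is admissible if all its consecutive triples are. Thus $T^k((\mathbf v_0,\mathbf h_0),(\mathbf v_k,\mathbf h_k))>0$ if and only if there is an admissible word

$$\mathbf h_0,\mathbf v_0,\mathbf h_1,\mathbf v_1,\dots,\mathbf h_k,\mathbf v_k. \tag{2}$$

The reverse of an admissible word is admissible. Hence $\kappa$ is unchanged if the roles of the layers are exchanged, and assuming $n\le m$ is no restriction.

### 3.2 Related work

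Rule (1) is the Metropolis rule with randomized ties. Without this randomization, Metropolis updates in a fixed order need not be irreducible (Neal 1993). Brügge et al. (2013) proved irreducibility and aperiodicity of $\mathbf T$, and Brügge et al. (2021) extended this to all positive binary distributions by a non-constructive argument. Neither paper bounds the exponent.

Two bounds are implicit in these results. An irreducible chain on $2^{m+n}$ states with a self-loop has exponent below $2^{m+n+1}$. For dynamic range $\rho$, counting the energy gained while climbing gives $\kappa=O(\rho(m+n))$. The climb can indeed be exponentially long. Goles and Martínez (1989) constructed threshold networks with $n$ units and a symmetric weight matrix whose synchronous iteration has a transient of length at least $2^{n/3}$. This iteration is alternating maximization in an RBM with two copies of the units. For the special case of unweighted majority networks, Alon (1985) showed that a suitable asynchronous schedule reaches a stable state quickly.

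Quantitative work on RBM samplers has concentrated on the mixing time of Gibbs sampling (e.g., Guo et al. 2018; Kwon et al. 2024; Feng et al. 2026). Spectral gaps of more general component-wise chains are studied by Kwon et al. (2026). These results concern convergence rates rather than the support of $\mathbf T^k$.

Our proofs borrow several ideas. Joining a forward and a backward route at modes is due to Brügge et al. (2013). Comparing optima of opposite faces resembles the seesaw algorithm of Szabó and Welzl (2001) for unique sink orientations, although our faces may contain many local optima. The counting argument in Sect. 4.1 is similar to the one behind quadratic flipping sequences on chains of conditional preferences (Boutilier et al. 2004). The use of sweeps that flip all units in Sect. 5.1 follows Brügge et al. (2021).

### 3.3 Upper bounds

We first reduce the problem to reaching modes. Call a word *settled* if it is admissible and its last two entries form a mode.

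**Lemma 1** *Suppose that every word $\mathbf h,\mathbf v$ can be continued to a settled word of length at most $A$, and every word $\mathbf v,\mathbf h$ to a settled word of length at most $B$. Then $\kappa\le\lceil(A+B)/2\rceil-1$.*

*Proof* A settled word stays settled if its second to last entry is appended, so it can be lengthened at will. Fix a start $(\mathbf v,\mathbf h)$ and a target $(\mathbf v',\mathbf h')$. Choose settled words beginning with $\mathbf h,\mathbf v$ and with $\mathbf v',\mathbf h'$ whose lengths add up to $2\lceil(A+B)/2\rceil$. Append the reverse of the second word to the first.

The result has even length, begins with $\mathbf h$ and ends with $\mathbf v'$, so the layers also alternate at the junction. Each of the two triples crossing the junction contains a mode as two adjacent entries and is therefore admissible. We obtain an admissible word of the form (2) with $k=\lceil(A+B)/2\rceil-1$. □

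For each $\mathbf h$, fix a vector $\mathbf v_{\max}(\mathbf h)$ maximizing $p(\cdot,\mathbf h)$. No visible unit is forced in the state $(\mathbf v_{\max}(\mathbf h),\mathbf h)$. Consequently,

$$\mathbf v,\ \mathbf h,\ \mathbf v_{\max}(\mathbf h)\quad\text{is admissible for all }\mathbf v,\mathbf h. \tag{3}$$

Let $C(\mathbf h)$ be the set of hidden units forced in that state, and put

$$\phi(\mathbf h)=-\mathcal E(\mathbf v_{\max}(\mathbf h),\mathbf h)=\mathbf c^{\mathsf T}\mathbf h+\|\mathbf W^{\mathsf T}\mathbf h+\mathbf b\|_1 .$$

Write $\mathbf h^S$ for $\mathbf h$ with the units in $S$ flipped. From $\phi(\mathbf h^S)\ge-\mathcal E(\mathbf v_{\max}(\mathbf h),\mathbf h^S)$ we get

$$\phi(\mathbf h^S)\ge\phi(\mathbf h)-2\sum_{i\in S}h_i\,I_i(\mathbf v_{\max}(\mathbf h)). \tag{4}$$

In particular,

$$\phi(\mathbf h^S)>\phi(\mathbf h)\qquad\text{if }\emptyset\ne S\subseteq C(\mathbf h). \tag{5}$$

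A *face* with fixed set $C$ is the set $Q$ of all hidden vectors that take prescribed values on $C$. Its opposite is $-Q=\{-\mathbf h:\mathbf h\in Q\}$.

**Lemma 2** *Let $Q$ be a face with fixed set $C$, and let the dynamic range be at most $\rho$.*

(i) *If $\mathbf h$ maximizes $\phi$ on $Q$, then $C(\mathbf h)\subseteq C$.*

(ii) *If $\mathbf h$ maximizes $\phi$ on $Q\cup(-Q)$, then $C(\mathbf h)\subseteq C$ and $|C(\mathbf h)|\le\frac{\rho}{\rho+1}|C|$. In particular, the inclusion is strict if $C\neq\emptyset$.*

*Proof* If $i\in C(\mathbf h)\setminus C$, then $\mathbf h^{\{i\}}$ lies in the same face as $\mathbf h$ and has a larger value of $\phi$ by (5). This proves (i) and the inclusion in (ii).

In case (ii), the vector $\mathbf h^C$ also lies in $Q\cup(-Q)$, so (4) gives

$$\sum_{i\in C}h_i\,I_i(\mathbf v_{\max}(\mathbf h))\ge0 .$$

We may assume that $C(\mathbf h)\neq\emptyset$. The terms with $i\in C(\mathbf h)$ are at most $-\delta$, and the others are at most $\Delta\le\rho\delta$. Hence $|C(\mathbf h)|\le\rho\,(|C|-|C(\mathbf h)|)$. □

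We now define the *face ascent* from a state $(\mathbf v_0,\mathbf h_0)$. For $t\ge0$, let $C_t$ be the set of hidden units forced in $(\mathbf v_t,\mathbf h_t)$, and choose

$$Q_t=\{\mathbf h:\ \mathbf h=-\mathbf h_t\text{ on }C_t\},\qquad \mathbf h_{t+1}\in\arg\max_{\mathbf h\in Q_t}\phi(\mathbf h),\qquad \mathbf v_{t+1}=\mathbf v_{\max}(\mathbf h_{t+1}).$$

The face $Q_t$ consists of exactly those hidden vectors that the next half-step can produce. Together with (3), this shows that $\mathbf h_0,\mathbf v_0,\dots,\mathbf h_t,\mathbf v_t$ is admissible. For $t\ge1$ we have $C_t=C(\mathbf h_t)$, and the word is settled if $C_t=\emptyset$. The same holds for $t=0$ if $\mathbf v_0=\mathbf v_{\max}(\mathbf h_0)$.

**Lemma 3** *In every face ascent, $C_t=\emptyset$ for all $t\ge\lceil3n/2\rceil$. If the RBM is symmetric, then $C_t=\emptyset$ for all $t\ge|C_0|$.*

*Proof* By Lemma 2(i), we have $C_0\supseteq C_1\supseteq\cdots$. In a symmetric RBM, $\phi(-\mathbf h)=\phi(\mathbf h)$, so $\mathbf h_{t+1}$ maximizes $\phi$ on $Q_t\cup(-Q_t)$. By Lemma 2(ii), every step then removes a unit until none is left.

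For a general RBM, call the step from $t$ to $t+1$ a *stall* if $C_{t+1}=C_t\ne\emptyset$. We show that

(i) a stall is not followed directly by another stall, and

(ii) two stalls are not separated by just one step that removes exactly one unit.

It follows that any two consecutive steps remove at least one unit and any three consecutive steps remove at least two, unless they end with the empty set. This gives the bound $\lceil3n/2\rceil$.

Step (i): Suppose that $C_{t+1}=C_t=C\ne\emptyset$. Then $Q_{t+1}=-Q_t$. This face contains $\mathbf h_{t+1}^C$, so $\phi(\mathbf h_{t+2})>\phi(\mathbf h_{t+1})$ by (5). Therefore

$$\mathbf h_{t+2}\text{ maximizes }\phi\text{ on }Q_t\cup(-Q_t), \tag{6}$$

and Lemma 2(ii) gives $C_{t+2}\subsetneq C$.

Step (ii): Suppose in addition that $C_{t+2}=C_{t+3}=D\ne\emptyset$, where $D=C\setminus\{j\}$. Two applications of (5) give

$$\phi(\mathbf h_{t+2})<\phi(\mathbf h_{t+2}^D)\le\phi(\mathbf h_{t+3})<\phi(\mathbf h_{t+3}^D).$$

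The vectors $\mathbf h_{t+3}$ and $\mathbf h_{t+2}$ differ on all of $D$. If they also differ at $j$, then $\mathbf h_{t+3}\in Q_t$. If they agree at $j$, then $\mathbf h_{t+3}^D\in-Q_t$. Both cases contradict (6). □

This yields the main result.

**Theorem 1** *Every RBM with $n\le m$ satisfies*

$$\kappa\le3n+3 .$$

*If the RBM is symmetric, then $\kappa\le\min\{m+n,\ 2n+1\}$.*

*Proof* Suppose that a mode can be reached from every state within $r$ sweeps. Then we can take $A=2r+2$ in Lemma 1. By (3), any $\mathbf v$ can be placed in front of a settled word beginning with $\mathbf h,\mathbf v_{\max}(\mathbf h)$, so we can take $B=2r+3$. Hence

$$\kappa\le2r+2. \tag{7}$$

Lemma 3 allows $r=\lceil3n/2\rceil$, which proves the first claim.

In a symmetric RBM, Lemma 3 gives $A=2n+2$. Moreover, $\sum_ih_iI_i(\mathbf v_{\max}(\mathbf h))=\|\mathbf W^{\mathsf T}\mathbf h\|_1\ge0$, so $|C(\mathbf h)|\le n-1$ for every $\mathbf h$. The face ascent therefore continues $\mathbf h,\mathbf v_{\max}(\mathbf h)$ to a settled word of length $2n$, and we can take $B=2n+1$. Lemma 1 gives $\kappa\le2n+1$.

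If $m=n$, the argument for $B$ with the layers exchanged gives $A=2n+1$, and thus $\kappa\le2n$. □

When the dynamic range is small, a fixed fraction of the forced units can be released at once.

**Theorem 2** *If the dynamic range is at most $\rho$ and $n\ge\rho+1$, then*

$$\kappa\le4(\rho+1)\left(1+\ln\frac n{\rho+1}\right)+2 .$$

*Proof* Consider a state $(\mathbf v,\mathbf h)$ with set of forced hidden units $C$. Let $Q$ be the face of vectors equal to $-\mathbf h$ on $C$, and let $\mathbf g$ maximize $\phi$ on $Q\cup(-Q)$. If $\mathbf g\in Q$, continue the word $\mathbf h,\mathbf v$ by $\mathbf g,\mathbf v_{\max}(\mathbf g)$. Otherwise $-\mathbf g\in Q$, and we continue it by

$$-\mathbf g,\ \mathbf v_{\max}(-\mathbf g),\ \mathbf g,\ \mathbf v_{\max}(\mathbf g).$$

Both continuations are admissible and take at most two sweeps. Call this a *round*, and repeat it until a round ends in a mode.

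Put $R=\rho+1$ and $\psi(x)=\int_0^x\min\{1,R/y\}\,dy$. By Lemma 2(ii) and integrality, a round that starts with $x\ge1$ forced hidden units lowers their number by at least $\max\{1,x/R\}$. The integrand is at least $\min\{1,R/x\}$ on $(0,x]$, so $\psi$ decreases by at least one. If $x=0$ initially, one round suffices.

In either case there are at most $\psi(n)=R(1+\ln(n/R))$ rounds. Now apply (7) with $r=2\lfloor\psi(n)\rfloor$. □

For example, consider an Ising model on a square torus of even side length at least four, with couplings $\pm J$ and no external field. With chessboard updates, it is an RBM with $\rho=2$. Theorem 2 gives $\kappa\le12\ln n+2$ for every choice of the signs.

## 4 Lower bounds

Our examples are symmetric RBMs whose units are arranged in levels $0,\dots,M$. Even levels are visible and odd levels are hidden. Edges join adjacent levels and have positive weights. We call such a network *graded* if, for every unit on a level $j\ge1$, the total weight to level $j-1$ exceeds the total weight to level $j+1$. Isolated units may be added to obtain given layer sizes, and they do not affect the other units.

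Number the half-steps by $s=1,2,\dots$, so that level $j$ is updated when $s\equiv j\pmod 2$. For $s\ge0$ put

$$\xi_j(s)=(-1)^{\lfloor(s-j)/2\rfloor}.$$

Then $\xi_j(s)=\xi_j(s-1)$ if $s\not\equiv j\pmod 2$, while

$$\xi_j(s)=-\xi_j(s-1)=\xi_{j-1}(s-1)\qquad\text{if }s\equiv j\pmod 2. \tag{8}$$

Throughout this section, the chain starts with all units on level $j$ equal to $\xi_j(0)$.

**Lemma 4** *In a graded network, every unit on a level $j\ge s$ has the value $\xi_j(s)$ after half-step $s$, with probability one. Hence $\kappa>M/2$.*

*Proof* We use induction on $s$, the case $s=0$ being the choice of the start. Let $j\ge s\ge1$. The induction hypothesis applies to levels $j-1$ and $j$, which settles the case that level $j$ is not updated.

If it is updated, then by (8) its units have the value $-\xi_j(s)$, and all their neighbors on level $j-1$ have the value $\xi_j(s)$. These neighbors determine the sign of the input, so the units are forced and flip to $\xi_j(s)$.

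In particular, level $M$ is deterministic after $k$ sweeps whenever $2k\le M$. □

### 4.1 Paths

On a path, the bound of Lemma 4 can be doubled by counting how often each unit keeps its value.

**Theorem 3** *Let $n\le m$ and $\ell=\min\{m+n,2n+1\}$. The largest exponent of a symmetric RBM with $m$ visible and $n$ hidden units is exactly $\ell$.*

*Proof* Theorem 1 gives the upper bound. For the lower bound, take a path on units $0,\dots,\ell-1$, where the edge between $j-1$ and $j$ has weight $w_j$ and $w_1>\dots>w_{\ell-1}>0$. It uses $n$ hidden and at most $m$ visible units. For $j\ge1$, the sign of the input to unit $j$ is the value of unit $j-1$.

Let $r_j$ be the number of updates so far in which unit $j$ has kept its value. After half-step $s$, that unit has the value $(-1)^{r_j}\xi_j(s)$. By (8), a unit $j\ge1$ is forced at its update whenever $r_j=r_{j-1}$. Since all counts start at zero, we have at all times

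$$r_0\ge r_1\ge\dots\ge r_{\ell-1}.$$

Suppose that $\mathbf T^k$ is positive. Then after $k$ sweeps the chain can be in a state where unit $j$ has the value $(-1)^{\ell-j}\xi_j(2k)$ for every $j$. This requires $r_j\equiv\ell-j\pmod2$. Thus $r_{\ell-1}\ge1$ and all the displayed inequalities are strict, which gives $r_0\ge\ell$. Unit $0$ has been updated $k$ times, so $k\ge\ell$. □

The lower bound uses only the signs of the inputs to units $1,\dots,\ell-1$, and these inputs are never zero. It therefore holds on an open set of parameters, which includes fully connected RBMs with biases.

### 4.2 Trees

A long path with decreasing weights has a large dynamic range. The range can be kept bounded by merging two paths whenever the weights have roughly halved.

**Theorem 4** *Let $n\le m$ and $6\le\rho\le n/2$. There is a symmetric RBM with $m$ visible and $n$ hidden units, dynamic range at most $\rho$, and*

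$$\kappa>\frac{\rho}{20}\log_2\frac n\rho .$$

*Proof* Put $L=\lfloor(\rho-2)/4\rfloor$ and $d=\lfloor\log_2(n/L)\rfloor-1$. Then $\rho/10\le L\le\rho/4$ and $d\ge\log_2(n/\rho)\ge1$.

Build a tree with levels $0,\dots,dL$, where level $j$ has $2^{d-\lfloor j/L\rfloor}$ units. Every unit on a level $j<dL$ has one edge to level $j+1$, of weight $2L-(j\bmod L)$. A unit on a level $j\ge1$ receives two such edges if $L$ divides $j$, and one otherwise. The tree has fewer than $2^{d+1}L\le n$ units, so it fits into the RBM.

A unit with one incoming edge receives a weight that exceeds its outgoing weight by one. A unit with two incoming edges receives total weight $2L+2$ and has outgoing weight at most $2L$. The network is therefore graded. All inputs are integers of absolute value at most $4L+2\le\rho$, so the dynamic range is at most $\rho$. Lemma 4 gives $\kappa>dL/2$. □

Theorems 2 and 4 show that the worst-case exponent is $\Theta(\rho\log(n/\rho))$ throughout the range $6\le\rho\le n/2$, with absolute constants.

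## 5 Discussion

### 5.1 Other architectures and update orders

Any Boltzmann machine on a bipartite graph can be viewed as an RBM. This includes deep Boltzmann machines, whose even and odd layers form the two sides. Such models are not always updated one side at a time, but the order changes our bounds only by a constant factor.

**Corollary 1** *Suppose that a sweep applies rule (1) once to every unit, in an arbitrary fixed order. Then the exponent of its transition matrix is at most three times the respective bound in Theorem 1 or 2.*

*Proof* Put $w'_{ij}=w_{ij}$ if hidden unit $i$ precedes visible unit $j$ in the order, and $w'_{ij}=-w_{ij}$ otherwise. The RBM with weights $\mathbf W'$ and unchanged biases has the same dynamic range, because the set of possible inputs to each unit is unchanged. It is symmetric if the original RBM is. Let $\mathbf T'$ be its layer-wise operator. It suffices to imitate each possible transition of $\mathbf T'$ from $(\mathbf v,\mathbf h)$ to $(\mathbf v',\mathbf h')$ by three sweeps in the given order.

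In the first sweep, flip all visible units. Hidden unit $i$ then has input $(\mathbf W'\mathbf v+\mathbf c)_i$ at its turn, so the chain can move to $(-\mathbf v,\mathbf h')$. In the second sweep, flip all units to obtain $(\mathbf v,-\mathbf h')$. In the third sweep, flip all hidden units. Visible unit $j$ then has input $(\mathbf W'^{\mathsf T}\mathbf h'+\mathbf b)_j$ at its turn, so the chain can move to $(\mathbf v',\mathbf h')$. □

If no input is zero, rule (1) is the ordinary Metropolis rule. For almost all parameters, the bounds therefore also apply to the unmodified fixed-order Metropolis algorithm.

### 5.2 Relation to mixing

The exponent says when transitions become possible, not when they become likely. The routes in Sect. 3.3 may have very small probability, and Theorems 1 and 2 do not imply rapid mixing. The examples of Sect. 4, however, do delay convergence.

**Corollary 2** *Consider the path of Theorem 3, started as in Sect. 4. After $k\le(\ell-1)/2$ sweeps of $\mathbf T$, the total variation distance from $p$ is at least $1/2$. After $k\ge1$ Gibbs sweeps from any start, it is at most $\ell\,(\tanh 2w_1)^{2k-1}$.*

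*Proof* The last unit is deterministic under $\mathbf T^k$ by Lemma 4, whereas it is uniform under $p$. This proves the first claim.

For the second, we use the linearity of the conditional means on a chain (Glauber 1963). With $w_0=w_\ell=0$ and missing neighbors omitted, the conditional mean of unit $j$ is

$$\tanh(w_jx_{j-1}+w_{j+1}x_{j+1})=\alpha_jx_{j-1}+\beta_jx_{j+1},$$

where $\alpha_j,\beta_j\ge0$ and $\alpha_j+\beta_j=\tanh(w_j+w_{j+1})\le\tanh2w_1$. A Gibbs update thus copies the left neighbor with probability $\alpha_j$, copies the right neighbor with probability $\beta_j$, and otherwise draws a uniform sign.

Couple the chain to a stationary one by using the same choices. A unit can differ between the two chains after $k$ sweeps only if its value traces back to the start through at least $2k-1$ copies. A union bound over the $\ell$ units completes the proof. □

With all weights in $[1,2]$, for example, Gibbs sampling mixes on this path in $O(\log\ell)$ sweeps, while the flip-the-state operator needs $\Omega(\ell)$.

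## 6 Conclusions

The deterministic updates of the flip-the-state operator can exclude a transition for a number of sweeps linear in the size of the smaller layer, and no longer. This holds even when coordinate ascent in the same RBM takes exponential time. We determined the worst case exactly for symmetric RBMs, and up to constant factors as a function of the dynamic range.

Two questions are not settled here. For RBMs with arbitrary biases and $n\le m$, the worst-case exponent lies between $2n$ and $3n+3$, and we do not know the leading constant. Our proofs also use conditional independence within both layers, so they do not cover Boltzmann machines whose graphs contain odd cycles.
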